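# Differentially Private Integer Programming via Branch-and-Bound: Paying for Depth, Not for Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing differentially private (DP) estimators based on integer programming assume that the solver proves optimality on every dataset. Real solvers stop early, and they make a very large number of data-dependent decisions. We show that branch-and-bound itself can be run under pure DP, with data-dependent branching and a fixed node budget. The noise scales with the depth of the returned solution and does not depend on the number of nodes explored. The main tool is a general composition theorem: after its queries are erased at a hidden random rate, an adaptive algorithm pays only for the queries that witness its output. A complementary argument privately certifies lower bounds. For best subset selection, we obtain an exact sampler for the exponential mechanism that is private, and has bounded expected cost, on every dataset. Finally, we prove that the dependence on depth is optimal up to logarithmic factors among algorithms that access the data through node relaxations.

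## 1 Introduction

Many interpretable models are fitted by discrete optimization. A central example is sparse variable selection. Given a dataset $\mathcal D=((x_i,y_i))_{i\le n}$ with $x_i\in\mathbb R^p$, one seeks a support $S\subseteq[p]$ of size $s$ that minimizes

$$\mathcal R(S,\mathcal D)=\min_{\|\beta\|_2\le r}\ \sum_{i=1}^n \ell\big(y_i,(x_i)_S^\top\beta\big).\tag{1}$$

For squared loss this is Best Subset Selection (BSS). Branch-and-bound solves large instances of (1), although it usually finds a good support long before it proves optimality [1, 2].

Prastakos, Behdin and Mazumder [3] used such solvers to select variables privately. Their *top-$R$* method needs the exact $R$ best supports. Their *mistakes* method has a better privacy term in its recovery condition, but its privacy is proved only under a gap condition on the data. Neither analysis covers a solver that times out. Both the solution held at the time limit and the fact that the limit was reached can reveal information about an individual.

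One could instead add noise inside the solver. Every node of the search reads every record, however, so composition over $N$ nodes requires noise proportional to $N$. We show that the depth $h$ can replace $N$, which may be exponentially larger. Write $\Delta$ for the sensitivity of the relaxations. Our contributions are the following.

1. We prove a **witness composition** theorem (Theorem 1). An adaptive algorithm can be run for three times the privacy cost of the queries needed to reproduce its output. All other queries are free, even if their answers generated further queries.

2. We give an $\varepsilon$-DP **branch-and-bound** algorithm with noise of scale $O(h\Delta/\varepsilon)$ and a hard node budget (Theorem 2). It allows strong branching, standard node orders and inexact, warm-started relaxations. It need not close the optimality gap.

3. We privately **certify lower bounds** with a constant-factor overhead in the expected number of nodes (Theorem 3). This yields an exact, budgeted sampler for the exponential mechanism in (1) (Theorem 4). Its privacy is unconditional, and given a sufficient budget it has the recovery guarantee of the mistakes method.

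4. We prove a **lower bound** (Theorem 5). Some instances take $2h+1$ nodes without privacy and tolerate perturbations of order $h\Delta/\varepsilon$, yet every private algorithm needs $2^{\Omega(h)}$ node evaluations to solve them.

### 1.1 Related Work

**DP variable selection and solvers.** Roy, Wang and Tewari [4] analyze the exponential mechanism for BSS and approximate it by a Markov chain. Gu and Cai [5] study minimax limits of private support recovery. Neel et al. [6, 7] build private algorithms from black-box optimization oracles, and [6] handles detectable oracle failures under approximate DP at a cost in sample size. Kamath, Kumar and Manurangsi [8] study private fixed-parameter algorithms. Our guarantees concern the work that a solver does on the instance at hand.

**Private selection.** Liu and Talwar [9] and Papernot and Steinke [10] release the best of many independent private runs for the price of a few. The closest work is that of Cohen, Lyu, Nelson, Sarlós and Stemmer [11], from whom we take the idea of dropping computations at a shared hidden rate. In their framework, as in target charging [12], each selected candidate or positive test that guides later queries is charged. A tree search would therefore pay for every node it keeps. Independent root-to-leaf restarts avoid this charge, but they cannot backtrack and may need $2^h$ attempts. PrivTree [13] builds large trees cheaply because its nodes partition the records, which ours do not.

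**Other ingredients.** Theorem 3 combines the threshold shift of the sparse vector technique [14] with exploration of near-best choices, in the spirit of limited discrepancy search [15]. Rejection sampling over a branch-and-bound partition appears in A\* sampling [16]. Entropy-regularized bounds on partition functions are classical [17]. Theorem 5 combines a packing argument [18] with a hidden set of solutions.

**Notation.** We write $\mathcal O$ for the finite set of solutions and $\mathrm{OPT}=\min_{S\in\mathcal O}\mathcal R(S,\mathcal D)$. Neighboring datasets differ in one record. $\mathrm{Lap}(b)$ is a centered Laplace variable of scale $b$. The symbol $\bot$ denotes failure and $\varnothing$ an erased answer. Throughout, $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$.

## 2 Method

**Background on Differential Privacy.**

**Definition 1.** An algorithm $\mathcal A$ is $\varepsilon$-DP if $\mathbb P(\mathcal A(\mathcal D)\in G)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in G)$ for all neighbors $\mathcal D,\mathcal D'$ and all events $G$.

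A number has sensitivity $\Delta$ if it changes by at most $\Delta$ between neighbors. Adding $\mathrm{Lap}(b)$ to such a number is $(\Delta/b)$-DP. Adding independent $\mathrm{Lap}(b)$ noise to several such numbers and reporting the index of the largest is $(2\Delta/b)$-DP [14]. The exponential mechanism [19] draws $S$ with probability proportional to $e^{-\lambda\mathcal R(S,\mathcal D)}$.

Most nodes of a search lead nowhere, which suggests the following question.

> ***Must a private search pay for the branches that it abandons?***

All proofs are in the appendix.

### 2.1 Witness Composition

A *procedure* is a deterministic algorithm with no direct access to the data. It adaptively asks a bounded number of distinct queries from a countable set, and it may receive $\varnothing$ in place of any answer. Each query $q$ has a public cost $\eta_q\ge0$.

A *responder* specifies the law of the answer to $q$, which may depend on the transcript so far. Two responders are *close* if, for each $q$, any two laws that either of them uses for $q$ agree within a factor $e^{\eta_q}$ on every event. The basic example is to answer each $q$ with an $\eta_q$-DP mechanism, run on two neighboring datasets.

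**Definition 2.** Let $\mathsf T$ be a complete transcript of a procedure. A set $W$ of its unerased queries is a *witness* for $\mathsf T$ if every complete transcript $\mathsf T'$ with the following two properties has the same output as $\mathsf T$.

- A query asked in both transcripts receives in $\mathsf T'$ either its answer from $\mathsf T$ or $\varnothing$.
- No query of $W$ receives $\varnothing$ in $\mathsf T'$.

The *cost* of $W$ is $\sum_{q\in W}\eta_q$.

> **Algorithm 1: $\mathrm{Erase}_c$**
>
> 1. Draw a secret $\zeta$ such that $\zeta-1$ is exponential with rate $c$.
> 2. Run the procedure. Answer each query $q$ with probability $e^{-\zeta\eta_q}$, independently, and otherwise return $\varnothing$ to it.
> 3. Release only the output of the procedure.

**Theorem 1 (Witness composition).** *Let $G$ be a set of outputs such that every transcript with output in $G$ has a witness of cost at most $c$.*

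*(a) Under two close responders, the probabilities that $\mathrm{Erase}_c$ outputs an element of $G$ agree within a factor $e^{3c}$.*

*(b) If the responder ignores the transcript, $\mathrm{Erase}_c$ outputs an element of $G$ with at least $e^{-c}/2$ times the probability that the unerased procedure does.*

*(c) Suppose neighboring datasets give close responders. If every transcript has a witness of cost at most $c$, then $\mathrm{Erase}_c$ is $3c$-DP. If this holds for every transcript with output other than $\bot$, then $\mathrm{Erase}_c$ is $3c$-DP once its output is replaced by $\bot$ with probability $1/2$.*

The number of queries appears in none of these bounds.

### 2.2 Finding a Solution

A *branch-and-bound scheme* consists of nodes, each representing a subset of $\mathcal O$. The root represents $\mathcal O$, and a *terminal* represents one solution. Every other node has at most $A$ *actions*, each of which partitions it into two children. This structure is public. We identify a node with the sequence of choices leading to it.

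The data enter through a *bound* $L(v,\mathcal D)$ and *branching scores* $g(v,a,\mathcal D)$.

**Assumption 1.** We have $L(v,\mathcal D)\le\min_{S\in v}\mathcal R(S,\mathcal D)$, with equality at terminals. All bounds and scores have sensitivity $\Delta$.

For example, strong branching may score an action by the smaller of its children's bounds. In this subsection the solver may compute each number with an error of up to $\Delta/2$. The error may depend arbitrarily on the data and on the past of the run. Warm starts and shared cuts can therefore be used to solve the relaxations.

Fix a node budget $N$ and a depth $h$, and set

$$b=72h\Delta/\varepsilon.\tag{2}$$

To *query* a node, add independent $\mathrm{Lap}(b)$ noise to its scores and select the action with the largest result. Report this action and the bounds of its two children, each with fresh $\mathrm{Lap}(b)$ noise. The *noisy bound* of a node is the largest bound reported along its path.

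Nodes are ordered by a *key*, which is any fixed function of the node and of the answers along its path. Ties are broken by a fixed order. This covers best-bound search, depth-first search and depth-weighted combinations of the two.

> **Algorithm 2: Private branch-and-bound**
>
> **Search$(U)$.** Start with the root in a queue. Repeat at most $N$ times, while the queue is nonempty:
>
> 1. Remove the node $v$ with the smallest key.
> 2. If $v$ is a terminal of depth at most $h$, return its solution and noisy bound. Discard deeper terminals.
> 3. If $v$ is not a terminal, query it. Unless the answer is $\varnothing$, insert the children whose noisy bound is at most $U$.
>
> If the loop ends, return $\bot$.
>
> **Run$(U)$.** Apply $\mathrm{Erase}_{\varepsilon/9}$ to Search$(U)$, with cost $\varepsilon/(9h)$ per query. Replace the result by $\bot$ with probability $1/2$.
>
> **Main.** Take public cutoffs $U_1,\dots,U_K\in\mathbb R\cup\{\infty\}$ and $J=\lceil40/\alpha\rceil$. Consider the procedure that asks for $J$ copies of each Run$(U_k)$, at cost $\varepsilon/3$ per copy. It outputs the returned solution with the smallest noisy bound, or $\bot$ if there is none. Apply $\mathrm{Erase}_{\varepsilon/3}$ to this procedure.

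Our benchmark is the *plain search*: Search$(U)$ with exactly computed numbers and no erasures. It is ordinary branch-and-bound with perturbed numbers.

**Theorem 2 (Privacy and accuracy of branch-and-bound).** *Under Assumption 1, Algorithm 2 is $\varepsilon$-DP and processes at most $KJN$ nodes on every dataset. Suppose that on $\mathcal D$, for at least one cutoff, the plain search returns a solution of objective at most $V$ with probability at least $1/2$. Then, with probability at least $1-\alpha$, Algorithm 2 returns $S$ with*

$$\mathcal R(S,\mathcal D)\le V+\Delta+2b\log(4KJN/\alpha).$$

The hypothesis asks only that a solution be found. The search may be far from proving optimality, and its other branches may be much deeper than $h$.

**Remark 1.** Cutoffs play the role of pruning against an incumbent. Until the usual solver finds a terminal with noisy bound at most $U$, its incumbent exceeds $U$, so it prunes no more than Search$(U)$ does. If it finds that terminal within $N$ nodes and at depth at most $h$, so does Search$(U)$ on the same answers.

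For best-bound search, one cutoff suffices and the hypothesis can be stated without noise. Call a tree *$t$-relaxed* if it is grown from the root by splitting every non-terminal with $L(v,\mathcal D)\le\mathrm{OPT}+t$, each time using some action whose score is within $t$ of the best.

**Corollary 1.** *Let $t=2b\log(2(A+2)N)$. Suppose every $t$-relaxed tree for $\mathcal D$ has at most $N$ nodes and depth at most $h$. Use the noisy bound as the key and the single cutoff $\infty$. Then Algorithm 2 processes $O(N/\alpha)$ nodes and, with probability at least $1-\alpha$, returns $S$ with*

$$\mathcal R(S,\mathcal D)\le\mathrm{OPT}+O\Big(\frac{h\Delta}{\varepsilon}\log\frac{2AN}{\alpha}\Big).$$

### 2.3 Certifying a Lower Bound

A proof that $\mathrm{OPT}\ge\theta$ needs every leaf of its tree, so it has no small witness. Here we add branches instead of erasing them. In this subsection, bounds and scores are computed exactly.

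> **Algorithm 3: Certify$(\theta)$**
>
> 1. Draw $\tilde\theta=\theta+\mathrm{Lap}(2\Delta/\varepsilon)$ and $w=\frac b{2h}\big(\log\frac1\alpha+\mathrm{Lap}(1)\big)$.
> 2. Add independent $\mathrm{Lap}(b)$ noise to every score. Call an action *open* if its noisy score is at least the largest noisy score at its node minus $w$.
> 3. A *proof* is a tree grown from the root by open actions, with depth at most $h$, whose leaves all have $L\ge\tilde\theta$. Answer "yes" if a proof with at most $N$ nodes exists, and "no" otherwise.

Noise is drawn only when a node is visited. Step 3 is implemented by running the open actions at each node in lockstep (Appendix A.4). The *plain branching rule* always takes the action with the largest noisy score.

**Theorem 3 (Private certificates).** *Let Assumption 1 hold, let $b\ge8h\Delta/\varepsilon$, and put $t'=(2\Delta/\varepsilon)\log(1/\alpha)$.*

*(a) Algorithm 3 is $\varepsilon$-DP. On every dataset it evaluates at most $3N/\sqrt\alpha$ nodes in expectation, and it finds a proof whenever it answers "yes".*

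*(b) If $\mathrm{OPT}<\theta-t'$, it answers "yes" with probability at most $\alpha$.*

*(c) Suppose that, with probability $\rho$, the plain branching rule yields a tree with at most $N$ nodes and depth at most $h$ whose leaves have $L\ge\theta+t'$. Then the answer is "yes" with probability at least $\rho-\alpha$.*

Depth affects only the noise in the branching scores. The certified bound is accurate to $t'$.

## 3 Statistical Theory

We return to (1), with $\mathcal O$ the supports of size $s$ and $p\ge3$.

**Assumption 2.** Records satisfy $|y|\le b_y$ and $\|x\|_\infty\le b_x$. The loss $\ell(y,a)$ is convex in $a$ and lies in $[0,\Delta]$ whenever $|y|\le b_y$ and $|a|\le b_xr\sqrt s$.

Clipping enforces the first condition. For squared loss one may take $\Delta=2b_y^2+2b_x^2r^2s$, as in [3]. For hinge loss with labels $\pm1$ one may take $\Delta=1+b_xr\sqrt s$.

For $z\in[0,1]^p$ with $\sum_jz_j=s$, the perspective relaxation is

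$$f(z)=\min\Big\{\sum_i\ell(y_i,x_i^\top\beta):\ \beta_j^2\le u_jz_j,\ u\ge0,\ \sum_ju_j\le r^2\Big\}.$$

It is convex, and $f(\mathbf 1_S)=\mathcal R(S,\mathcal D)$. By Cauchy–Schwarz, every feasible $\beta$ has $\|\beta\|_1\le r\sqrt s$. Hence $f$ takes values in $[0,n\Delta]$ and has the same sensitivity bound $\Delta$ as the integer problem.

A node $v$ fixes some coordinates of $z$ to $0$ or $1$, leaving a polytope $Z_v$. An action branches on a free coordinate. Theorems 2 and 3 apply with $L(v)=\min_{Z_v}f$ and any scores of sensitivity $\Delta$.

To sample the exponential mechanism, set $\lambda=\varepsilon/(12\Delta)$ and use the bound

$$F(v)=\min_{z\in Z_v}\ f(z)-H(z)/\lambda,\tag{3}$$

where $H(z)$ is the entropy of the product Bernoulli law with mean $z$. This bound also satisfies Assumption 1. Let $\mu_v$ be the product law at the minimizer. We assume that (3) is solved exactly.

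> **Algorithm 4: Budgeted exponential mechanism**
>
> **Sample$(\theta)$.** Run Certify$(\theta)$ with bound $F$, privacy parameter $\varepsilon/6$, failure parameter $1/4$ and $b$ from (2). On "no", return $\bot$. Otherwise list the leaves of the proof and repeat:
>
> 1. Draw $i$ uniformly from $\{0,\dots,N\}$. If $i=0$, return $\bot$.
> 2. If there is an $i$th leaf $v$, draw $S\sim\mu_v$. If $S$ is a solution in $v$, return it with probability $e^{-\lambda(\mathcal R(S,\mathcal D)-\tilde\theta)}/\mu_v(S)$.
>
> **Main.** Consider the procedure that asks for $\lceil300/\alpha\rceil$ copies of Sample$(\theta)$ for every multiple $\theta$ of $1/\lambda$ in $[-3/\lambda,n\Delta]$, at cost $\varepsilon/3$ per copy. It outputs the first support returned, or $\bot$ if there is none. Apply $\mathrm{Erase}_{\varepsilon/3}$ to this procedure.

Let $\hat S$ minimize (1). Call a node $v$ *settled* if its relaxation proves that each mistake is costly:

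$$f(z)\ge\mathrm{OPT}+\frac{48\Delta\log p}{\varepsilon}\sum_{j\notin\hat S}z_j\quad\text{for all }z\in Z_v.\tag{4}$$

**Theorem 4 (Exact sampling and support recovery).** *Under Assumption 2, the following hold.*

*(a) Algorithm 4 is $\varepsilon$-DP. On every dataset it makes $O(nN/\alpha)$ node and objective evaluations in expectation.*

*(b) Conditioned on not returning $\bot$, it returns $S$ with probability exactly proportional to $e^{-\lambda\mathcal R(S,\mathcal D)}$.*

*(c) Suppose that, with probability at least $1/2$, the plain branching rule yields a tree with at most $N$ nodes and depth at most $h$ whose leaves are settled. Then Algorithm 4 returns $\hat S$ with probability at least $1-\alpha-2p^{-2}$.*

**Comparison with previous work:** Consider squared loss and the model $y=X\beta^*+e$. Here $\beta^*$ has support $S^*$ of size $s$, and the noise is i.i.d., centered and $\sigma$-sub-Gaussian. With $P_S$ the projection onto the span of $X_S$, the identifiability margin is

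$$\tau=\min_{S\ne S^*}\frac{\|(I-P_S)X\beta^*\|_2^2}{n\,|S\setminus S^*|}.$$

Suppose that $\|\beta^*\|_2\le M$, that $s\le n/\log p$, and that the eigenvalues of every $X_S^\top X_S/n$ lie in $[\kappa_-,\kappa_+]$. Take $r\ge(\kappa_+M+4\sigma b_x)/\kappa_-$. The proof of [3, Theorem 3] shows that if $\tau\ge C\sigma^2\log p/n$, then with probability at least $1-10sp^{-2}$,

$$\mathcal R(S,\mathcal D)-\mathcal R(S^*,\mathcal D)\ge \tfrac12 n\tau\,|S\setminus S^*|\quad\text{for all }S.$$

On this event, $\hat S=S^*$ and every terminal is settled as soon as

$$\tau\ge\max\Big\{C\sigma^2,\frac{96\Delta}{\varepsilon}\Big\}\frac{\log p}{n}.\tag{5}$$

Up to constants, (5) is the condition for the exact exponential mechanism [4]. The top-$R$ guarantee has an extra factor $s$ in the second term. The mistakes guarantee has one in the first term, and [3] asks whether the gap condition behind its privacy can be weakened. Algorithm 4 needs no such condition. It recovers $S^*$ under (5) once $N$ and $h$ suffice for branch-and-bound to verify (4), and it remains private when they do not.

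## 4 Limits of Optimization Algorithms

Corollary 1 asks the solver to tolerate a slack of order $h\Delta/\varepsilon$, up to a logarithm. We now show that this requirement cannot be removed.

Consider the complete binary tree of depth $h$, with one action per node. A record is a $\{0,1\}$-valued function on nodes that never decreases from parent to child. The bound $L$ is the sum of the $n$ records, and the objective is its value at the leaves. Assumption 1 holds with $\Delta=1$. An *evaluation* reveals the values of all records at one node.

**Theorem 5 (Depth is necessary).** *For all integers $h\ge1$ and $1\le k<n$, there are datasets $\mathcal D_S$, one for each leaf $S$, with the following properties.*

*(a) On $\mathcal D_S$, the leaf $S$ has objective $0$ and every other leaf has objective $n$. For $0\le t<k$, the $t$-relaxed tree has $2h+1$ nodes.*

*(b) If an $\varepsilon$-DP algorithm makes at most $Q\ge 1$ evaluations and returns $S$ on every $\mathcal D_S$ with probability at least $1/2$, then $Q\ge2^he^{-\varepsilon k}/16$.*

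For $k\le h/(2\varepsilon)$, exponentially many evaluations are needed to do better than the worst solution. This holds however large $n$ is, even though the exponential mechanism succeeds once $n$ exceeds a constant multiple of $h/\varepsilon$. For $k\ge C(h/\varepsilon)\log(2h)$, Corollary 1 solves these instances with $O(h)$ evaluations.

## 5 Conclusion

Branch-and-bound can find solutions, certify bounds and sample the exponential mechanism under pure DP, with noise governed by depth. Privacy never depends on the solver finishing. Theorem 1 is not specific to integer programming: the argument for Search applies to any priority-driven tree search whose expansions are private.

The results have several limitations. Accuracy depends on the size of the perturbed search tree, which we do not bound for a particular statistical model. Branching rules that learn across subtrees, such as pseudo-costs, are not covered. Running times are not part of the private output; Algorithm 2 can be padded to its node budget, whereas Algorithms 3 and 4 have bounds only in expectation. We work in real arithmetic, have not optimized constants, and report no experiments.

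## A Proofs of Main Results

### A.1 Proof of Theorem 1

**Part (a).** Fix $\zeta\ge1$. We couple a first run, using one responder and parameter $\zeta$, with a second run, using the other responder and parameter $\zeta+1$.

For each $q$, fix one law $P_q$ that a responder uses for $q$. Draw $Y_q\sim P_q$ and $\Xi_q\sim\mathrm{Unif}[0,1]$, all independent. When the first run asks $q$ and its current law for the answer is $P$, set

$$a_q=e^{-\zeta\eta_q}\frac{dP}{dP_q}(Y_q).$$

Closeness and $\zeta\ge1$ give $a_q\le1$. Answer $Y_q$ if $\Xi_q\le a_q$, and $\varnothing$ otherwise. The unerased answer then has sub-probability law $e^{-\zeta\eta_q}P$, as required.

Treat the second run in the same way, with the same $(Y_q,\Xi_q)$ and its own threshold $a_q'$. In each run, the transcript preceding $q$ does not depend on $(Y_q,\Xi_q)$. If both runs ask $q$, closeness therefore gives, almost surely,

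$$e^{-2\eta_q}a_q\le a_q'\le a_q.\tag{A.1}$$

By the upper bound, the second run receives either the first run's answer or $\varnothing$.

Condition on the transcript of the first run, and suppose its output is in $G$. Let $W$ be a witness of cost at most $c$. Under this conditioning, the variables $\Xi_q$ for $q\in W$ are independent and uniform on $[0,a_q]$. With probability at least $e^{-2c}$, all of them satisfy $\Xi_q\le e^{-2\eta_q}a_q$. In that case the lower bound in (A.1) shows that the second run erases no query of $W$, so the outputs agree. Thus

$$\mathbb P'_{\zeta+1}(G)\ge e^{-2c}\,\mathbb P_\zeta(G).$$

The density $\varphi$ of $\zeta$ satisfies $\varphi(\zeta+1)=e^{-c}\varphi(\zeta)$ for $\zeta\ge1$. Hence

$$\mathbb P'(G)\ge\int_1^\infty\varphi(\zeta+1)\,\mathbb P'_{\zeta+1}(G)\,d\zeta\ge e^{-3c}\,\mathbb P(G).$$

Exchanging the responders gives the reverse inequality.

**Part (b).** Give the erased and unerased runs the same answers, and draw the erasures independently of them. If the unerased output is in $G$, its witness escapes erasure with probability at least $\mathbb E e^{-\zeta c}=e^{-c}/2$. The outputs then agree.

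**Part (c).** The first claim follows from (a). For the second, (a) handles every event not containing $\bot$. Let $\rho$ and $\rho'$ be the probabilities of an output other than $\bot$ on two neighbors, before the replacement. Since $\rho'\ge e^{-3c}\rho$ and $\rho\le1$,

$$\frac{1-\rho'/2}{1-\rho/2}\le2-e^{-3c}\le e^{3c}.$$

So the required inequality also holds for $\{\bot\}$, and hence for all events. ∎

### A.2 Proof of Theorem 2

**Lemma A.1.** *If Search$(U)$ returns a terminal $v$, the queries at the proper ancestors of $v$ form a witness.*

*Proof.* Let $\mathsf T$ be the transcript and let $\mathsf T'$ be as in Definition 2. Call a node generated in $\mathsf T$ *dead* if one of its proper ancestors receives $\varnothing$ in $\mathsf T'$, and *alive* otherwise.

We prove the following by induction on the removals made in $\mathsf T$. The run $\mathsf T'$ removes exactly the alive nodes among them, in the same order. At the corresponding moment, its queue is the alive part of the queue of $\mathsf T$, with the same keys.

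Removing a dead node inserts only dead nodes, so the claim persists. Suppose $\mathsf T$ removes an alive node $u$. The run $\mathsf T'$ has made no more removals than $\mathsf T$, so it has budget left. It has not returned, since $\mathsf T$ would have returned at the same terminal. The node $u$ has the smallest key in its queue, so it also removes $u$. If $u$ is queried, either the answer is the same and the same children are inserted, or the answer is $\varnothing$ and the children are dead. This completes the induction.

The terminal $v$ is alive, so $\mathsf T'$ returns it. Its noisy bound is unchanged because it depends only on the answers at its ancestors. ∎

**Privacy.** Two computed values of the same number differ by at most $2\Delta$, whatever the histories and whether the datasets are equal or neighboring. Selecting the action thus changes probabilities by a factor at most $e^{4\Delta/b}$. Reporting two bounds contributes another factor $e^{4\Delta/b}$. The responders are therefore close with cost $8\Delta/b=\varepsilon/(9h)$ per query.

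By Lemma A.1, every output of Search other than $\bot$ has a witness of cost at most $\varepsilon/9$. By Theorem 1, any two of the resulting laws of Run$(U)$ agree within a factor $e^{\varepsilon/3}$. So the responders of the main procedure are close.

In the main procedure, with ties broken by index, the winning copy is a witness. The output $\bot$ has the empty witness. Theorem 1(c) with $c=\varepsilon/3$ gives $\varepsilon$-DP. The bound on the number of nodes holds by construction.

**Accuracy.** Call an answer *good* if it contains a solution of objective at most $V$. Fix the cutoff from the hypothesis and put $c=\varepsilon/9$.

With exact numbers, Theorem 1(b) shows that the erased search is good with probability at least $e^{-c}/4$. The exact and inexact responders are close, so Theorem 1(a) gives at least $e^{-4c}/4$ with inexact numbers. After the final coin, each copy of Run is good with probability at least $e^{-4/9}/8$, conditionally on the past.

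The outer erasure keeps each copy with probability $e^{-\varepsilon/3}Z$, where $Z$ is uniform on $[0,1]$ and shared by all copies. Since $e^{-1/3}e^{-4/9}/8\ge1/20$, the probability of receiving no good answer is at most

$$\int_0^1e^{-Jz/20}\,dz\le\frac{20}J\le\frac\alpha2.\tag{A.2}$$

At most $2KJN$ bounds are reported. With probability at least $1-\alpha/2$, each is within

$$t_0=\Delta/2+b\log(4KJN/\alpha)$$

of its exact value. The exact bounds along the path to a terminal are at most its objective, with equality at the terminal. So each returned noisy bound is within $t_0$ of the corresponding objective. If a good answer is present, the winner has objective at most $V+2t_0$. ∎

### A.3 Proof of Corollary 1

The plain search draws at most $(A+2)N$ noise variables. With probability at least $1/2$, all have magnitude at most $t/2$. Work on this event.

Each selected action has a score within $t$ of the best. Until a terminal is removed, the queue holds a node containing an optimal solution, and its key is at most $\mathrm{OPT}+t/2$. Every node removed up to and including the first terminal therefore has $L\le\mathrm{OPT}+t$.

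These nodes lie in a single $t$-relaxed tree. Hence a terminal is removed within $N$ steps, its depth is at most $h$, and its objective is at most $\mathrm{OPT}+t$. Apply Theorem 2 with $V=\mathrm{OPT}+t$. ∎

### A.4 Proof of Theorem 3

**Privacy.** Fix all score noise. Between neighbors, each bound changes by at most $\Delta$ and each difference of scores by at most $2\Delta$. Therefore

$$\text{“yes” on }(\mathcal D,\tilde\theta,w)\ \Longrightarrow\ \text{“yes” on }(\mathcal D',\tilde\theta-\Delta,w+2\Delta).\tag{A.3}$$

This shift changes the joint density of $(\tilde\theta,w)$ by a factor at most $\exp(\varepsilon/2+4h\Delta/b)\le e^\varepsilon$. By the contrapositive, the opposite shift preserves "no". Both answers thus satisfy the DP inequality.

**Parts (b) and (c).** The leaves of a proof cover $\mathcal O$, so "yes" implies $\mathrm{OPT}\ge\tilde\theta$. As $\mathbb P(\tilde\theta<\theta-t')=\alpha/2$, part (b) follows. With probability at least $1-\alpha$, both $w\ge0$ and $\tilde\theta\le\theta+t'$. The tree in (c) is then a proof, which gives (c).

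**Implementation.** We define a process for each node $v$ that advances in ticks. Its first tick evaluates $v$.

- If $L(v)\ge\tilde\theta$, the process finishes.
- Otherwise, if $v$ is a terminal or has depth $h$, it idles forever.
- Otherwise it starts one thread for each open action. A thread runs the process of its first child until that finishes, and then the process of its second child. Each later tick of $v$ advances every thread by one tick. The process finishes when some thread does.

By induction, the finishing time $m(v)$ is the size of the smallest proof rooted at $v$, or $\infty$ if there is none. Running the root for $N$ ticks therefore decides step 3 and finds the proof.

**Expected work.** Fix $\tilde\theta$ and $w$. If $w<0$, no action is open and only the root is evaluated. Suppose $w\ge0$ and put $\gamma=e^{w/b}$. Let $\mathrm{work}(v,t)$ count the nodes evaluated when $v$ runs for $t$ ticks or until it finishes. We claim that, for every integer $t\ge0$,

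$$\mathbb E\,\mathrm{work}(v,t)\le\gamma^{k}\,\mathbb E\min\{m(v),t\},\qquad k=h-\mathrm{depth}(v).\tag{A.4}$$

The claim is immediate if $t=0$ or if $v$ starts no threads. Otherwise we use induction on $k$.

Take an action $a$ with children $v_0,v_1$, and let $m_a=m(v_0)+m(v_1)$. If its thread is given $t$ ticks, then $v_1$ is given $(t-m(v_0))_+$ ticks. This number is independent of the noise in the subtree of $v_1$. By induction, the thread's expected work is at most $\gamma^{k-1}\mathbb E\min\{m_a,t\}$.

Let $O$ be the set of open actions at $v$. A thread $a\in O$ is given $\min\{t-1,\min_{a'\in O\setminus\{a\}}m_{a'}\}$ ticks. Both this number and $O$ are independent of the noise inside that thread. Summing over threads gives

$$\mathbb E\,\mathrm{work}(v,t)\le1+\gamma^{k-1}\,\mathbb E\Big[|O|\cdot\min\big\{t-1,\min_{a\in O}m_a\big\}\Big].\tag{A.5}$$

Now fix a set $B$ of actions and suppose that $a\in O\subseteq B$. Raising the noise of $a$ by $w$ makes $a$ a maximizer. It does not lower the maximum, so the new open set is still contained in $B$. The shift changes the noise density by a factor at most $\gamma$, and ties have probability zero. Hence

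$$\mathbb E\big[|O|\,\mathbf 1\{O\subseteq B\}\big]\le\gamma\sum_a\mathbb P(a\text{ is the maximizer},\ O\subseteq B)=\gamma\,\mathbb P(O\subseteq B).\tag{A.6}$$

The minimum in (A.5) equals $\sum_{u=1}^{t-1}\mathbf 1\{O\subseteq B_u\}$, where $B_u=\{a:m_a\ge u\}$. These sets are independent of $O$. Applying (A.6) to each of them gives

$$\mathbb E\,\mathrm{work}(v,t)\le1+\gamma^k\,\mathbb E\min\{t-1,m(v)-1\},$$

which implies (A.4).

Finally, apply (A.4) at the root and average over $w$. Since $\mathbb E e^{\mathrm{Lap}(1)/2}=4/3$, the expected work is at most

$$N\,\mathbb E\max\{1,e^{wh/b}\}\le N\Big(1+\frac4{3\sqrt\alpha}\Big)\le\frac{3N}{\sqrt\alpha}.\qquad∎$$

### A.5 Proof of Theorem 4

**Lemma A.2.** *Every solution $S$ in a node $v$ satisfies $e^{-\lambda\mathcal R(S,\mathcal D)}\le e^{-\lambda F(v)}\mu_v(S)$.*

*Proof.* Let $z$ minimize (3), and put $z_t=z+t(\mathbf 1_S-z)$. Convexity of $f$ and optimality of $z$ give

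$$\lambda\big(f(\mathbf 1_S)-f(z)\big)\ge\frac{H(z_t)-H(z)}t,\qquad0<t\le1.$$

Differentiating coordinate by coordinate, the right side tends to $-\log\mu_v(S)-H(z)$ as $t\downarrow0$. The limit is $+\infty$ if $\mu_v(S)=0$, which is impossible because the left side is finite. Rearranging proves the lemma. ∎

**Part (b).** The leaves of a proof have $F(v)\ge\tilde\theta$. By Lemma A.2, the acceptance probabilities in Algorithm 4 are at most one.

Put $\omega_S=e^{-\lambda(\mathcal R(S,\mathcal D)-\tilde\theta)}$. The leaves partition $\mathcal O$, so each trial returns $S$ with probability $\omega_S/(N+1)$ and $\bot$ with probability $1/(N+1)$. Given "yes", therefore,

$$\mathbb P(S)=\frac{\omega_S}{1+\sum_{S'}\omega_{S'}},\qquad\mathbb P(\bot)=\frac1{1+\sum_{S'}\omega_{S'}},\tag{A.7}$$

whichever proof was found. Every successful copy has the law stated in (b). The copies are independent, so the first successful unerased copy has this law too.

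**Part (a).** Fix the score noise. Moving to a neighbor and applying the shift in (A.3) preserves "yes" and multiplies every $\omega_S$ by a factor in $[e^{-2\lambda\Delta},1]$. By (A.7), the conditional probability of each support falls by a factor at most $e^{2\lambda\Delta}$.

The opposite shift preserves "no" and multiplies every $\omega_S$ by a factor in $[1,e^{2\lambda\Delta}]$. So the conditional probability of $\bot$ falls by a factor at most $e^{2\lambda\Delta}$; if the answer changes to "no", it becomes one.

Either shift changes the density of $(\tilde\theta,w)$ by a factor at most $e^{\varepsilon/6}$, because $b\ge48h\Delta/\varepsilon$. As $2\lambda\Delta=\varepsilon/6$, Sample is $(\varepsilon/3)$-DP. In the main procedure, the first successful copy is a witness and $\bot$ has the empty witness. Theorem 1(c) gives $\varepsilon$-DP.

There are at most $n+4$ thresholds. In expectation, each copy evaluates at most $6N$ nodes, by Theorem 3, and makes at most $N+1$ trials. This proves the bound on the work.

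**Part (c).** The binary entropy of $u\in[0,1]$ is at most $au+\log(1+e^{-a})$ for every $a$. Apply this with $a=2\log p$ to each coordinate of $|z-\mathbf 1_{\hat S}|$. Since $\sum_jz_j=s$,

$$H(z)\le2\log p\,\|z-\mathbf 1_{\hat S}\|_1+\frac1p\le4\log p\sum_{j\notin\hat S}z_j+1.$$

The coefficient in (4) equals $4\log p/\lambda$. Every settled node therefore has $F(v)\ge\mathrm{OPT}-1/\lambda$.

Choose the threshold $\theta\in(\mathrm{OPT}-3/\lambda,\mathrm{OPT}-2/\lambda]$. Its noise has scale $1/\lambda$. The following three events are independent:

- $|\tilde\theta-\theta|\le1/\lambda$, which has probability $1-e^{-1}$;
- $w\ge0$, which has probability $7/8$;
- the plain branching rule yields the tree in (c), which has probability at least $1/2$.

Together they imply "yes" and $\omega_{\hat S}\ge e^{-4}$. By (A.7), Sample$(\theta)$ succeeds with probability at least

$$\frac{7(1-e^{-1})}{16(1+e^4)}\ge\frac1{202}.$$

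Since $e^{-1/3}/202\ge1/300$, the calculation in (A.2) shows that Algorithm 4 returns $\bot$ with probability at most $\alpha$.

The settled leaves cover $\mathcal O$, so (4) holds at every support. At most $p^{2j}$ supports have $|S\setminus\hat S|=j$, and each has weight at most $p^{-4j}$ relative to $\hat S$. By (b), the probability of returning a support other than $\hat S$ is at most $\sum_{j\ge1}p^{-2j}\le2p^{-2}$. ∎

### A.6 Proof of Theorem 5

For a leaf $S$, let $\phi_S$ be the record that equals $0$ on the path from the root to $S$ and $1$ elsewhere. For a set $C$ of leaves, let $\psi_C$ be the record that equals $1$ at leaves outside $C$ and $0$ elsewhere. Both are valid records.

Let $\mathcal D_{S,C}$ consist of $k$ copies of $\phi_S$ and $n-k$ copies of $\psi_C$. Put $\mathcal D_S=\mathcal D_{S,\{S\}}$. On $\mathcal D_S$, the bound is $0$ on the path to $S$, at least $k$ off the path, and $n$ at every other leaf. This proves (a).

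For (b), let $M=\lceil2^h/(4Q)\rceil$. Choose $S$ uniformly, and let $C$ consist of $S$ and $M-1$ other uniformly chosen leaves. The datasets $\mathcal D_S$ and $\mathcal D_{S,C}$ give the same evaluations except at the leaves in $C\setminus\{S\}$.

Given $S$, a run on $\mathcal D_S$ is independent of $C$. Since $4Q(M-1)\le2^h-1$, it evaluates one of these leaves with probability at most

$$\frac{Q(M-1)}{2^h-1}\le\frac14.$$

The algorithm therefore returns $S$ on $\mathcal D_{S,C}$ with probability at least $1/4$.

Let $\mathcal D^0_C$ be obtained from $\mathcal D_{S,C}$ by replacing the $k$ copies of $\phi_S$ with the zero record. By group privacy, the algorithm returns $S$ on $\mathcal D^0_C$ with probability at least $e^{-\varepsilon k}/4$. But $\mathcal D^0_C$ depends only on $C$, and given $C$ the leaf $S$ is uniform on $C$. So this probability is at most $1/M$. Hence

$$\frac{e^{-\varepsilon k}}4\le\frac1M\le\frac{4Q}{2^h},$$

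which proves (b). ∎
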